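\documentclass[letterpaper,11pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\tO{\widetilde O}
\def\EJ{\mathbb E_J}
\def\Ep{\mathbb E_\pi}
\def\one{\mathbf 1}
\def\bU{\overline U}
\def\mo{\mathsf o}
\def\me{\mathsf e}

\begin{document}

\title{\bf The solvability threshold of K-SAT with random signs on all regular hypergraphs of large girth, for large K}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study K-SAT on a fixed hypergraph with $N$ variables, where only the signs of the literals are random. Let $D_*=K\,[\,2^K\ln 2-(1+\ln 2)/2\,]$, with $K$ sufficiently large. We prove that the fraction of realizations with a solution tends to $1$ if every degree is at most $D_*-2^{-K/100}$ and the girth is at least $(2+\epsilon)\log_2\ln N$. The fraction is exponentially small if the average degree is at least $D_*+2^{-K/100}$. For regular hypergraphs of such girth this decides every degree but at most one, and it decides every degree unless $K$ lies in a set with $O(\ln X)$ elements below $X$. The threshold is the one predicted from the tree recursions of Krishnamurthy and Sumedha. The hypergraph need not be random or expanding. The proof applies the second moment method to a sum over solutions with complex weights, chosen so that all local fluctuations cancel exactly.
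\end{abstract}

\maketitle

\section{Introduction}

An instance of the K-satisfiability problem (K-SAT) has $N$ Boolean variables and $M$ clauses. Each clause forbids one joint value of $K$ variables, and a solution is an assignment that avoids all the forbidden values. An instance is therefore given by two kinds of data: a hypergraph, which says which variables occur together, and the signs of the literals.

In random K-SAT both kinds of data are random, and solutions disappear at a critical value of $M/N$. This value was predicted by the cavity method \cite{mpz}. After the second moment bounds of \cite{am,ap}, Coja-Oghlan and Panagiotou \cite{cp} showed that it equals $2^K\ln2-(1+\ln2)/2+o_K(1)$. Ding, Sly and Sun found it exactly for large $K$ \cite{dss}, having earlier solved not-all-equal SAT on random regular hypergraphs \cite{dssnae}. Recently the threshold has been shown to exist \cite{carenini}, characterized variationally \cite{panchenko}, and identified with the cavity prediction \cite{av}, for every $K\ge3$.

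The predictions come from recursions on trees, but the proofs depend on the randomness of the hypergraph. Krishnamurthy and Sumedha \cite{ks1} separated the two sources of disorder. They kept a regular tree fixed, averaged over the signs alone, and computed exactly the fraction of realizations that have a solution. On a finite tree this fraction is governed by the surface, while in the interior their recursion reaches a fixed point. In \cite{ks2} they used this fixed point to predict a threshold degree on a Bethe lattice, by which they mean a regular hypergraph that is locally a tree and has no surface. Only the local structure enters the calculation. If it is right, the threshold should be the same on \emph{every} regular hypergraph of large girth, whether it is random, algebraic, $K$-partite, or full of small cuts.

Much less is known for fixed hypergraphs. The local lemma gives a solution for all signs up to degree $(2/e+o(1))2^K/K$ \cite{gst}, which is below the predicted threshold by a factor of order $K^2$. Random signs on an arbitrary hypergraph have been studied for refutation algorithms, at densities that grow with $N$ \cite{feige}. Free energies on arbitrary locally tree-like regular graphs are known for certain ferromagnets \cite{dmss}, and for Ising spin glasses under a spectral condition \cite{mr}. The solvability transition of K-SAT lies in the glassy regime, which these results do not reach.

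In this paper we prove the prediction of \cite{ks1,ks2} for large $K$ and for girth at least $(2+\epsilon)\log_2\ln N$. One degree may be left undecided, and only for a very sparse set of $K$. Below the threshold we show that solutions exist with probability tending to $1$. An estimate on the exponential scale would not give this, since the sharp-threshold arguments used for random hypergraphs do not apply to a fixed one.

The upper bound is the argument of \cite{kkks}. For the lower bound we build a sum over solutions that equals $1$, for every choice of signs, on every small set of clauses. Its variance then comes only from large regions in which two assignments agree, and we bound the total weight of these regions without any expansion hypothesis.

The paper is organized as follows. Section \ref{sec:model} defines the model and states the result. Section \ref{sec:weights} introduces the weighted sum and computes what one clause contributes to its first two moments. Sections \ref{sec:expansion} and \ref{sec:agree} control these moments on the whole hypergraph. Section \ref{sec:prob} deduces the bounds on the probability of a solution, and Section \ref{sec:fp} compares them with the tree recursion. Section \ref{sec:summary} discusses what remains open.

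\section{The Model}
\label{sec:model}

Let $G$ be a $K$-uniform hypergraph with $N$ vertices (variables) and $M$ edges (clauses). The degree of a variable is the number of clauses containing it. The $d$-ary tree of \cite{ks1} corresponds to degree $d+1$. The girth $g$ is the least number of clauses on a cycle of the factor graph.

A \emph{realization} $J$ gives an independent uniform sign $J_{av}=\pm1$ to every clause $a$ and every $v\in a$. An assignment $\sigma\in\{\pm1\}^N$ violates $a$ if $\sigma_v=-J_{av}$ for all $v\in a$. Let $P_G$ be the fraction of realizations that have a solution, and put
\be
D_*=K\Big(2^K\ln2-\frac{1+\ln2}{2}\Big).
\ee

\begin{theorem}\label{thm:main}
There is a $K_0$ such that for each $K\ge K_0$ there are constants $c_K>0$ and $g_K$ for which the following holds for every $K$-uniform hypergraph $G$.

(a) If all degrees are at most $D_*-2^{-K/100}$ and $g\ge g_K$, then
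\be
P_G\ \ge\ \exp\big(-N e^{-c_K2^{g/2}}\big).
\ee

(b) If the average degree is at least $D_*+2^{-K/100}$, then $P_G\le e^{-c_KN}$.
\end{theorem}

Call $K$ \emph{exceptional} if $D_*$ is within $2^{-K/100}$ of an integer.

\begin{corollary}\label{cor:regular}
Let $K\ge K_0$ be non-exceptional and let $\epsilon>0$. For any sequence of $D$-regular $K$-uniform hypergraphs with $N\to\infty$ and $g\ge(2+\epsilon)\log_2\ln N$,
\[
P_G\to1\quad\text{if }D\le\lfloor D_*\rfloor,\qquad\qquad
P_G\to0\quad\text{if }D>\lfloor D_*\rfloor .
\]
The number of exceptional $K\le X$ is $O(\ln X)$.
\end{corollary}

Throughout, $K$ is large and $\theta=2^{-K}$. We write $\tO(x)$ for a quantity whose modulus is at most $K^Cx$, with $C$ an absolute constant. Define
\be
\Sigma_0(D)=\ln2-\frac\theta2+\frac DK\ln(1-\theta).
\ee
For $|D-D_*|\le K$, Taylor expansion gives
\be\label{eq:basic}
\theta D=K\ln2+\tO(\theta),\qquad e^{-\theta D}=\theta+\tO(\theta^2),\qquad
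\Sigma_0(D)=\frac{\theta}{K}(D_*-D)+O(\theta^2).
\ee
In Sections \ref{sec:weights}--\ref{sec:agree} we fix $D=\lfloor D_*-\theta^{0.01}\rfloor$, so that
\be\label{eq:gap}
\Sigma_0(D)\ge\theta^{1.01}/(2K),
\ee
and we assume that all degrees are at most $D$ and that $g\ge5$. We use the parameters
\be
\rho=\theta^{0.1},\qquad\delta=\theta^{0.02},\qquad\gamma=\theta^{1.015},\qquad
\lambda=\theta^{1.5},\qquad\theta'=\theta(1+8K\rho).
\ee
For a set $H$ of clauses, $V(H)$ is the set of variables it covers. The sum $\sum_{H\ni v}$ runs over the finite connected sets $H$ with $v\in V(H)$. We also use a standard bound: in a graph of maximum degree $\Delta$, a given vertex lies in at most $(e\Delta)^{k-1}$ subtrees with $k$ vertices.

\section{A weighted sum over the solutions}
\label{sec:weights}

We give each variable a state $x=(\omega,\sigma,s)$. Here $\omega$ is a phase on the unit circle, $\sigma=\pm1$ is the truth value, and $s\in\{0,1\}$. The variable is \emph{starred} if $s=1$. With $d\omega$ the uniform probability measure, the state has the complex weight
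\be
\mu(dx)=d\omega\,\frac{1+m\sigma}{2}\,\nu(s),\qquad m=\rho\,\overline\omega,\qquad
\nu(1)=-\frac\theta2,\quad\nu(0)=1+\frac\theta2 .
\ee
The total mass is $1$. We write $\langle\cdot\rangle$ for integration against a product of copies of $\mu$.

Consider one clause, with states $x=(x_1,\dots,x_K)$ and signs $J$. Let $A(x)\subset\{\pm1\}^K$ consist of $\sigma$ and the assignments obtained from $\sigma$ by flipping one starred variable. Put
\be\label{eq:I}
I=\one\{-J\in A(x)\}
=\theta\prod_i(1-J_i\sigma_i)+\theta\sum_js_j(1+J_j\sigma_j)\prod_{i\ne j}(1-J_i\sigma_i).
\ee
For fixed $\omega,s,J$, write $I$ as a multilinear polynomial in the quantities $\sigma_i-m_i$. Let $L$ be its part of degree at most two, and let $L_0$ be the value of $L$ at $\sigma=-J$. We check below that $L=\tO(\theta)$. The weight of the clause is
\be\label{eq:psi}
\psi=F\cdot\Big(1-\frac{I-L}{1-L_0}\Big),\qquad
F=1+\theta\,\varphi\Big(\frac{\omega_1J_1}\rho,\dots,\frac{\omega_KJ_K}\rho\Big),\qquad
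\varphi(y)=\sum_iy_i-\sum_{i<j}y_iy_j .
\ee
Our random variable is
\be
W(J)=\Big\langle\prod_a\psi_a\Big\rangle .
\ee
It is real, by the symmetry $\omega\to\overline\omega$. If $\sigma$ violates a clause, then $I=1$ and $L=L_0$, so $\psi=0$. Hence \emph{$W(J)\ne0$ implies that the realization $J$ has a solution.}

The three ingredients have the following roles.
\begin{itemize}
\item The stars give a solution roughly a factor $1/2$ for each variable that can be flipped, so that $W$ behaves like a count of clusters. This is related to the alternating count of subcubes in \cite{kss}.
\item Subtracting $L$ makes a clause invisible from any two of its variables. The one-variable version is the balance condition of \cite{ap}, and the peeling in Lemma \ref{lem:sparse} is familiar from work on pairwise independent predicates \cite{bgmt}.
\item By itself this subtraction would move the threshold. The factor $F$ restores the subtracted terms, whose linear part is the majority bias of \cite{cp}. Because $F$ contains no $\overline\omega$, it does not restore their fluctuations.
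\end{itemize}

\begin{lemma}\label{lem:sparse}
If $|V(H)|<2^{g/2}$, then $\langle\prod_{a\in H}\psi_a\rangle=1$ for every $J$.
\end{lemma}

\begin{proof}
Suppose that every clause of a nonempty set $H'$ shares at least three variables with the rest of $H'$, and let $t=\lfloor g/2\rfloor$. In the factor graph of $H'$, at least $3\cdot2^{t-1}\ge2^{g/2}$ non-backtracking paths of length $2t-1$ start at any clause. They end in distinct variables, since $4t-2<2g$. So no subset of $H$ has this property.

Fix the phases and stars, and take a clause $a\in H$ that shares at most two variables with the others. Every monomial of $I-L$ has degree at least three, so it contains a factor $\sigma_v-m_v$ with $v$ private to $a$. Summing over $\sigma_v$ with weights $(1+m_v\sigma_v)/2$ removes that monomial. Thus $\psi_a$ may be replaced by $F_a$, which does not depend on $\sigma$. Repeating this with the remaining clauses leaves $\int\prod_aF_a\,d\omega$. The integrand is a polynomial in the $\omega_v$ with constant term $1$, so the integral is $1$.
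\end{proof}

\subsection{First moment}

\begin{lemma}\label{lem:first}
Uniformly in the states and signs of one clause,
\be\label{eq:first}
\psi=1-I+\tO(\theta^{0.8}),\qquad\EJ\psi=1+\tO(\theta^2\rho).
\ee
If no variable is starred, then $\widehat\psi=\int\psi\prod_i(1+m_i\sigma_i)\,d\omega$ equals $0$ for $\sigma=-J$ and $1+\theta+\tO(\theta\rho)$ otherwise.
\end{lemma}

\begin{proof}
Substituting $\sigma_i=m_i+(\sigma_i-m_i)$ in Eq.~\eqref{eq:I} shows that $L=\tO(\theta)$, and that $L$ differs from its value at $m=0$ by $\tO(\theta\rho)$. Since $F=1+\tO(\theta/\rho^2)$, the first estimate follows.

At $m=0$, $L$ depends only on $s$ and the products $J_i\sigma_i$, so $L_0$ does not depend on $J$. Hence $(1-L_0)^{-1}=c+\tO(\theta\rho)$ with $c$ independent of $J$. Next, $F$ has degree two in $J$, so by Eq.~\eqref{eq:I} the average $\EJ[FI]$ has degree at most two in $\sigma$. Taking the part of degree at most two is a linear operation that does not involve $J$. Therefore $\EJ[F(I-L)]=0$. Together with $\EJ F=1$ and $\EJ|I-L|=\tO(\theta)$, this gives the second estimate.

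Without stars, $L=\theta-\theta\varphi(J\sigma)+\tO(\theta\rho)$, where products of vectors are taken coordinatewise. For $\sigma\ne-J$ we get
\[
\psi=1+\theta+\theta\varphi(\omega J/\rho)-\theta\varphi(J\sigma)+\tO(\theta\rho).
\]
Since $\int(\omega/\rho)(1+\rho\overline\omega\sigma)\,d\omega=\sigma$, the two terms containing $\varphi$ cancel in $\widehat\psi$.
\end{proof}

\subsection{Second moment}

In $\EJ W^2$ each variable carries a pair $(x,x')$ with weight $\mu\otimes\mu$, and each clause carries the factor $\Gamma=\EJ[\psi(x)\psi(x')]$.

We give a pair one of four \emph{marks}. If neither copy is starred, the mark is $\me$ when $\sigma=\sigma'$ and $\mo$ when $\sigma=-\sigma'$. Otherwise the mark is the number of stars, $1$ or $2$. We group the marks into three \emph{classes}: $u=0$ for the mark $\mo$, $u=1$ for the marks $\me$ and $1$, and $u=2$ for the mark $2$. If a starred copy is allowed both truth values, then $u$ is the number of values common to the two copies. Define
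\be\label{eq:pi}
\pi_\mo=\tfrac12(1+\theta/2)^2,\qquad\pi_1=\theta(1+\theta/2),\qquad
\pi_2=\theta^2/4,\qquad\pi_\me=\pi_\mo-2\pi_1 .
\ee
Under $\mu\otimes\mu$ the marks $\mo,\me,1,2$ have masses $\pi_\mo,\pi_\mo,-\pi_1,\pi_2$. So $\pi$ is a probability distribution, and it gives each \emph{class} the same mass as $\mu\otimes\mu$ does. The total variation of $\mu\otimes\mu$ on the mark $t$ is at most $(1+3\rho)\pi_t$. We write $\Ep$ for expectation over independent marks with law $\pi$.

For a clause with $n_1$ marks equal to $1$ and $n_2$ marks equal to $2$, put
\be\label{eq:hbar}
\overline h=\one\{\text{no mark is }\mo\}\,\big(\theta+\theta'n_2+\theta'\one\{n_1\ge2\}\big)\ \le\ 2K\theta .
\ee

\begin{lemma}\label{lem:second}
We can write $\Gamma-1=h_0+h_1+q_0+q_1$ with the following properties.

(i) $h_0=\theta\,\one\{\text{all }u_i=1\}$. Also $|h_1|\le\widehat h_1$, where $\widehat h_1$ is a function of the marks and $h_0+(1+4K\rho)\widehat h_1\le\overline h$.

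(ii) $q_0$ depends only on the classes, and $q_1$ integrates to zero when the classes are fixed.

(iii) $q_0$ and $q_1$ are $\tO(\theta^{1.6})$. When all $u_i=1$, $q_0=\theta^2+\tO(\theta^{2.1})$.
\end{lemma}

\begin{proof}
We have $\Gamma=\EJ\psi+\EJ\psi'-1+\EJ[(\psi-1)(\psi'-1)]$. By Eq.~\eqref{eq:first} and $\EJ I\le(K+1)\theta$, this gives
\[
\Gamma=1+h+q,\qquad h=\EJ[II']=\theta\,|A(x)\cap A(x')|,\qquad q=\tO(\theta^{1.6}).
\]
Let $h_1=h-h_0$. If some mark is $\mo$, then $h=h_0=0$ and we take $\widehat h_1=0$. Otherwise all elements of $A(x)\cap A(x')$ agree outside the positions with mark $2$. If $n_2=0$ there is at most one element, and exactly one when $n_1\le1$, so we take $\widehat h_1=\theta\one\{n_1\ge2\}$. If $n_2\ge1$, then $h_0=0$. At most $1+n_2$ elements of $A(x)$ can agree outside $n_2$ given positions, so we take $\widehat h_1=\theta(1+n_2)$. The inequality in (i) holds in each case.

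Let $q_0$ be the mean of $q$ under $\mu\otimes\mu$ restricted to the given classes and normalized, and let $q_1=q-q_0$. The normalized measures have total variation at most $(1+3\rho)^K\le2$. This gives (ii) and the first part of (iii).

The normalized measure for ``all $u_i=1$'' differs from that for ``all marks are $\me$'' by $\tO(\theta)$ in total variation. Under the latter, $h=\theta$, and the mean of $\Gamma$ is the average over $\sigma$ of
\[
\EJ\widehat\psi^{\,2}=2\,\EJ\widehat\psi-1+\EJ(\widehat\psi-1)^2=1+\theta+\theta^2+\tO(\theta^2\rho),
\]
by Lemma \ref{lem:first}. This completes (iii).
\end{proof}

\section{Expansion of the moments in connected sets of clauses}
\label{sec:expansion}

For a connected set $H$ of clauses define
\be
w_1(H)=\Big\langle\prod_{a\in H}(\EJ\psi_a-1)\Big\rangle,\qquad
w_2(H)=\Big\langle\prod_{a\in H}(\Gamma_a-1)\Big\rangle .
\ee
The signs of different clauses are independent. Hence, for $j=1,2$,
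\be\label{eq:polymer}
\EJ W^j=\sum_{\{H_1,H_2,\dots\}}\prod_iw_j(H_i),
\ee
where the sum runs over collections of nonempty connected sets with disjoint $V(H_i)$. By Lemma \ref{lem:sparse} and inclusion--exclusion,
\be\label{eq:vanish}
w_j(H)=0\qquad\text{if }0<|V(H)|<2^{g/2}.
\ee

\begin{proposition}\label{prop:polymer}
For $j=1,2$ and every variable $v$, $\ \sum_{H\ni v}|w_j(H)|\,e^{\gamma|V(H)|}\le1$.
\end{proposition}

We deduce this from an estimate with only positive terms, which is proved in Section \ref{sec:agree}. Let $\partial(U)$ be the number of clauses that meet a set $U$ of variables without lying in it, and put
\be
\overline w(H)=b^{|V(H)|}\,\Ep\prod_{a\in H}\overline h_a,\qquad b=\exp(\theta^2D/K+2\gamma).
\ee

\begin{proposition}\label{prop:strong}
For every variable $v$, $\ \sum_{H\ni v}\overline w(H)\,e^{\lambda\partial(V(H))}\le1/(2K)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:polymer}]
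Take $j=2$. Expand each $\Gamma_a-1$ as in Lemma \ref{lem:second}, so that every clause of $H$ gets a label. Clauses labelled $h_0$ or $h_1$ are \emph{strong}, and the others are \emph{weak}. By (ii), a term vanishes unless every $q_1$-clause meets another clause labelled $h_1$ or $q_1$.

At a variable that lies in no $h_1$- or $q_1$-clause, the integrand depends only on the class. There we may replace $\mu\otimes\mu$ by $\pi$ exactly. At the other variables we take absolute values. The modulus of the term is then at most the $\Ep$-expectation of a product of factors
\[
h_0,\qquad(1+3\rho)^K\,\widehat h_1,\qquad|q_0|,\qquad(1+3\rho)^K\sup|q_1|,
\]
one for each clause according to its label.

Divide $V(H)$ into \emph{blocks}. These are the variable sets of the connected components of the strong clauses, and the remaining single variables. A weak clause is \emph{internal} if it lies in one block, and \emph{crossing} otherwise. We bound the factor of a crossing clause by a constant $\tO(\theta^{1.6})$. The expectation then factorizes over blocks.

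Fix the strong and crossing clauses, and sum over the internal ones.
\begin{itemize}
\item Suppose that a clause inside a block $U$ meets no $h_1$-clause. Whenever the strong factors are nonzero, all its classes equal $1$. At most $D|U|/K$ clauses lie inside $U$, so such $q_0$-clauses contribute at most $\exp[(\theta^2D/K+\tO(\theta^{1.1}))|U|]$.
\item Split the $q_1$-clauses inside $U$ into connected pieces. The pieces with $k\ge2$ clauses contribute at most $\exp[\,|U|\sum_{k\ge2}(eDK\,\tO(\theta^{1.6}))^k\,]=\exp[\tO(\theta^{1.2})|U|]$.
\item Every other internal clause meets an $h_1$-clause or a crossing clause. Such clauses contribute at most $(1+\tO(\theta^{1.6}))^{DK}=1+\tO(\theta^{0.6})$ for each $h_1$-clause and each crossing clause.
\end{itemize}
We have $(1+3\rho)^K(1+\tO(\theta^{0.6}))\le1+4K\rho$, so we can now sum over the labels using (i). The sum in the proposition is bounded by a sum over connected \emph{diagrams} containing $v$, made of disjoint blocks and crossing clauses. A block spanned by strong clauses $H'$ has weight $\overline w(H')$, a single-variable block has weight $e^\gamma$, and a crossing clause has weight $\lambda/3$.

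Let $\Xi_n$ be the supremum over $v$ of the total weight of the diagrams that contain $v$ and have at most $n$ blocks, including the trivial diagram $\{v\}$. We claim that $\Xi_n\le1+1/K$. For $n=1$ this follows from Proposition \ref{prop:strong}.

For the inductive step, remove the block $U$ containing $v$ and the crossing clauses that meet it. What remains is a union of connected diagrams, each containing a variable of a removed crossing clause. Assign each of them to one such pair of a clause and a variable. Assign the trivial diagram, whose weight is at least $1$, to all other pairs of a removed crossing clause and one of its variables outside $U$. These data determine the original diagram. Each of the $\partial(U)$ possible crossing clauses therefore contributes at most $1+\lambda\Xi_n^{K-1}/3\le e^\lambda$. Hence
\[
\Xi_{n+1}\le e^{\gamma+\lambda D}+\frac1{2K}\le1+\frac1K .
\]
The non-trivial diagrams thus have total weight at most $1/K$.

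For $j=1$ take absolute values everywhere. By Eq.~\eqref{eq:first}, every clause can be treated as a crossing clause of weight $\lambda/3$, and the same bound applies.
\end{proof}

\section{Regions in which the two assignments agree}
\label{sec:agree}

We now prove Proposition \ref{prop:strong}. Attaching trees to the variables of degree less than $D$ only increases the sum. So we may assume that $G$ is $D$-regular, and possibly infinite.

The plan is to approximate $U=V(H)$ by a set $S$ that is cheap to describe, in the spirit of Sapozhenko's containers \cite{sapozhenko}. For fixed $S$ we then sum over $H$ with a precision $\tO(\theta\delta)$ per variable, which is finer than the gap in Eq.~\eqref{eq:gap}.

Put $\kappa=1/500$, and fix an absolute constant $\beta\in(0,1/10)$ with $144\,e^{-\kappa/(16\beta)}\le1/100$. Let $r=\lceil\sqrt K\rceil$ and $\theta_1=\ln(1+\theta)$. Note that $\theta_1D/K=\ln2+\tO(\theta)>2/3$.

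\subsection{Closed sets}

Two variables are neighbours if they share a clause, and distances refer to this graph. Each variable has $\Delta=D(K-1)$ neighbours. Let $p_S(w)$ be the fraction of the neighbours of $w$ that lie in $S$. For a finite set $S$ write $i_a=|a\cap S|$ and $j_a=K-i_a$, and define
\be\label{eq:Psi}
\Psi(S)=\sum_{w\in S}p_{S^c}(w)=\frac1\Delta\sum_ai_aj_a .
\ee
In particular $\partial(S)\le D\Psi(S)$.

A variable $w\notin S$ is \emph{fillable} if at least $3D/4$ of its clauses have $j_a\le\beta K$. The set $S$ is \emph{closed} if no variable is fillable. A fillable variable has $p_S(w)\ge\frac34(1-\beta)\ge\frac23$, so adding it lowers $\Psi$ by at least $1/3$. The rule is monotone in $S$. Adding fillable variables one at a time to a finite set $U$ therefore ends in a finite set $\bU$, the smallest closed set containing $U$.

For $S\subset\bU$ put $R=\Psi(S)+|U\setminus S|$. Then $\Psi(U\cup S)\le R$, and filling $U\cup S$ gives $\bU$. Hence
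\be\label{eq:R}
\Psi(\bU)\le R,\qquad|\bU\setminus S|\le4R .
\ee

Let $\tau(w)$ be the probability that two steps of simple random walk from $w$ end outside $\bU$. A walk that leaves $\bU$ must do so in one of its two steps. Also, a variable outside a closed set has at least a fraction $\beta/5$ of its neighbours outside that set. Therefore
\be\label{eq:tau}
\sum_{w\in\bU}\tau(w)\le2\Psi(\bU),\qquad\qquad\tau(w)\ge\beta^2/25\quad\text{for }w\notin\bU .
\ee
Since $g\ge5$, the set $N_2(w)$ of variables at distance two from $w$ has size $\Delta_2=\Delta(D-1)(K-1)$. With probability $1-1/D$ the walk ends at a uniform point of this set. So the fraction of $N_2(w)$ outside $\bU$ is $\tau(w)+O(1/D)$.

\subsection{Describing a region}

\begin{lemma}\label{lem:record}
Fix $v$. To each connected $H$ with $v\in U=V(H)$ we can attach a record that determines $n=|\bU|$, $\ell=\lceil\Psi(\bU)\rceil$, a closed set $S\subset\bU$ and a set $T\subset H$, such that every clause of $H$ has at most $r$ variables outside $S$. For given $n$ and $\ell$,
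\be\label{eq:records}
\sum_{\rm records}(2K\theta)^{|T|}\le\exp(\gamma n+\kappa\ell/4).
\ee
\end{lemma}

\begin{proof}
Let $\beta'=\beta^2/100$ and $p_0=\theta^{3/2}$. Make each variable of $\bU$ a \emph{seed} independently with probability $p_0$. A variable $w$ \emph{passes} if $N_2(w)$ contains at least $(1-2\beta')p_0\Delta_2$ seeds. It is \emph{wrong} if it passes and lies outside $\bU$, or if it fails and has $\tau(w)\le\beta'$.

At most $n(1+\Delta_2)$ variables can be wrong. By Eq.~\eqref{eq:tau} and the Chernoff bound, each is wrong with probability at most $\exp(-c\,\theta^{-1/2})$, for an absolute $c>0$. So we can fix the seeds in such a way that seeds and wrong variables number at most $2p_0n$ in total. Let $B$ be the symmetric difference of the passing set and the wrong set. Then $B\subset\bU$, and $B$ contains every $w$ with $\tau(w)\le\beta'$. By Eq.~\eqref{eq:tau}, $|\bU\setminus B|\le2\ell/\beta'$.

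Start from $S=\{v\}$ and $T=\emptyset$, and run the following procedure, breaking ties by a fixed ordering.
\begin{enumerate}
\item For each variable within distance four of $S$ that has not yet been examined, write down whether it is a seed and whether it is wrong. This determines $B$ within distance two of $S$.
\item If a variable outside $S$ is fillable, or lies in $B$ within distance two of $S$, add it to $S$ and return to step 1.
\item Otherwise call a pair of clauses $(a,a')$ a \emph{link} if $a$ meets $S$ without lying in it, $a'$ meets $a$, and $a'$ has more than $r$ variables outside $S$. We allow $a=a'$. If every link has been examined, stop. If not, take the first unexamined link and write down whether both of its clauses are in $H$. If they are, add them to $T$ and add their variables to $S$. Return to step 1.
\end{enumerate}
The set $S$ stays inside $\bU$, so the procedure stops, and the final $S$ is closed.

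At the end no link has both clauses in $H$, since such a pair would have been examined and absorbed into $S$. Suppose that some clause of $H$ has more than $r$ variables outside $S$. Let $a'$ be the first such clause on a path in $H$ starting from $v$. If $a'$ meets $S$, then $(a',a')$ is a link. If not, its predecessor $a$ meets $S$ without lying in it, and $(a,a')$ is a link. Both cases are impossible.

The record consists of $n$, $\ell$ and three strings of bits padded with zeros: one from step 1, one for the links with $a=a'$, and one for the other links. The procedure can be rerun from the record alone.

The first string has length at most $4n\Delta^4$ and at most $2p_0n$ ones. There are at most $\exp(\tO(p_0)n)\le e^{\gamma n}$ such strings.

In step 3, the variables of $a\cup a'$ outside $S$ are not in $B$. Put $\ell'=3\ell/\beta'$. The clause $a$ either meets $\bU\setminus B$ or is counted by $\partial(\bU)$, so there are at most $D\ell'$ possibilities for it. The second and third strings thus have lengths at most $D\ell'$ and $D^2K\ell'$. Each positive answer adds more than $r$ variables of $\bU\setminus B$ to $S$, so there are at most $\ell'/r$ positive answers. Each adds one new clause to $T$ if $a=a'$, and two otherwise. The weighted count of these two strings is therefore at most
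\[
K^{10\ell'/r}\,\big(1+K^{-10}\,2K\theta\big)^{D\ell'}\big(1+K^{-10}(2K\theta)^2\big)^{D^2K\ell'}
=\exp\big(O(\ell\ln K/\sqrt K)\big),
\]
where we used $\theta D\le K$. This is at most $e^{\kappa\ell/4}$.
\end{proof}

\subsection{Clustered defects}

Inside $S$ the typical mark is $\me$, and the other marks are rare defects. The next lemma controls sets of defects in which every element has many neighbours in the set, or outside $S$.

\begin{lemma}\label{lem:forest}
Let $S$ be finite and let $S'$ be disjoint from $S$. Sum over the sets $Y\subset S$ with $p_{Y\cup S'}(y)\ge\delta$ for all $y\in Y$. Then
\be
\sum_Y\prod_{y\in Y}\frac{p_{Y\cup S'}(y)}{100}\le\exp\Big(\frac1{25}\sum_{w\in S}p_{S'}(w)+\theta^2|S|\Big).
\ee
\end{lemma}

\begin{proof}
Given $Y$, grow a forest of arrows by visiting its elements in a fixed order. When $y$ is visited, it is the root of its current tree. If that tree has more than $\delta\Delta/2$ vertices, do nothing. Otherwise draw an arrow, of weight $2/\Delta$, from $y$ to a neighbour in $Y\cup S'$ outside the tree. There are at least $\Delta p_{Y\cup S'}(y)/2$ choices. In both cases the options have total weight at least $p_{Y\cup S'}(y)$. So the forests on $Y$ have total weight at least $\prod_yp_{Y\cup S'}(y)$.

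Every tree of such a forest either has an arrow from its root to $S'$ or has more than $\delta\Delta/2$ vertices. Give each vertex of a tree the weight $z=1/100$. The trees with root $w$ then have total weight at most
\[
\sum_{k\ge1}z^k(2e)^{k-1}\big(2p_{S'}(w)+\one\{k>\delta\Delta/2\}\big)\le4z\,p_{S'}(w)+\theta^2 .
\]
The sum over all forests is at most the exponential of the sum over all trees.
\end{proof}

\subsection{The sum for a given region}

\begin{lemma}\label{lem:fixedS}
Let $S$ be a finite closed set, and let $\mathcal A$ be the set of clauses with $j_a\le r$. Fix $T\subset\mathcal A$. Sum over the connected $H$ with $T\subset H\subset\mathcal A$ and $S\subset\bU$, where $U=V(H)$. Then
\be\label{eq:fixedS}
\sum_H\overline w(H)\,e^{\lambda\partial(U)+\kappa R}\le(2K\theta)^{|T|}e^{-2\gamma|S|}.
\ee
\end{lemma}

\begin{proof}
Let $O$ be the set of variables outside $S$ that lie in clauses of $\mathcal A$. Since $S$ is closed and $r\le\beta K$, each of them lies in fewer than $3D/4$ clauses of $\mathcal A$. For $Y\subset S$ define
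\[
\chi(Y)=\theta_1\sum_{a:\,a\cap Y\ne\emptyset}(i_a/K)^2 .
\]
Let $Y^\circ$ be the largest subset of $Y$ with $p_{Y^\circ\cup S^c}(y)\ge\delta$ for all $y\in Y^\circ$. It is obtained by deleting, one at a time, elements that violate this condition.

\emph{Step 1: subsets of $S\setminus U$ meet many clauses.} Let $Y\subset S\setminus U$. Each $y\in Y$ was added in passing from $U$ to $\bU$. At that time at least $3D/4$ of its clauses had at most $\beta K$ variables outside the current set. A clause can be used in this way by at most $\beta K$ elements of $Y$. Hence at least $3D|Y|/(4\beta K)$ clauses meet $Y$ and have at most $\beta K$ variables outside $\bU$.

Among these clauses, those with $i_a<K/2$ have at least $K/3$ variables in $\bU\setminus S$. By Eq.~\eqref{eq:R} they number at most $12DR/K$. The others number at most $4\chi(Y)/\theta_1\le6D\chi(Y)/K$. Therefore $|Y|\le\beta(8\chi(Y)+16R)$. Applying this to $Y^\circ$ gives
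\be\label{eq:insert}
1\le e^{\kappa R}\,\Phi(Y),\qquad
\Phi(Y)=\exp\Big(\frac{\chi(Y^\circ)}2-\frac{\kappa|Y^\circ|}{16\beta}\Big).
\ee

\emph{Step 2: marking all of $S\cup O$.} Give each mark $t\ne\mo$ the weight $b\pi_t$ on $S$ and the weight $be^{2\kappa+\lambda D}\pi_t$ on $O$. Choose the weight of $\mo$ so that the four weights add up to $e^{\lambda D}$ on $S$ and to $1$ on $O$. All weights are positive, and on $S$ the weight of $\mo$ is $1/2+\tO(\theta^{1/2})$. Write $\sum^{*}$ for the weighted sum over markings of $S\cup O$, and let $Y$ be the set of variables of $S$ with mark $\mo$.

The product $\prod_{a\in H}\overline h_a$ vanishes unless no variable of $U$ has mark $\mo$. In that case $Y\subset S\setminus U$, and Eq.~\eqref{eq:insert} applies. Moreover $\partial(U)\le D\Psi(S)+D|U\setminus S|+D|S\setminus U|$. Hence
\[
\overline w(H)\,e^{\lambda\partial(U)+\kappa R}\le
e^{(2\kappa+\lambda D)\Psi(S)}\;{\sum}^{*}\,\Phi(Y)\prod_{a\in H}\overline h_a .
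\]
Now sum over all $H$ with $T\subset H\subset\mathcal A$. The left side of Eq.~\eqref{eq:fixedS} is at most
\be\label{eq:spin}
(2K\theta)^{|T|}\,e^{(2\kappa+\lambda D)\Psi(S)}\;{\sum}^{*}\,\Phi(Y)\prod_{a\in\mathcal A,\ a\cap Y=\emptyset}(1+\overline h_a).
\ee

\emph{Step 3: the variables outside $S$.} Let $n_1^S(a)$ and $n_2^S(a)$ count the marks $1$ and $2$ in $a\cap S$. By Eq.~\eqref{eq:hbar},
\be\label{eq:split}
1+\overline h_a\le\exp\big(\theta'n_2^S(a)+\theta'\one\{n_1^S(a)\ge2\}\big)\times
\begin{cases}e^{\theta_1},&j_a=0,\\ \prod_{w\in a\setminus S}f_{a,w},&j_a\ge1,\end{cases}
\ee
where, for a variable $w$ with mark $t$,
\[
f_{a,w}=\exp\big(\theta_1\one\{t\ne\mo\}/j_a+\theta'\one\{t\in\{1,2\}\}\big).
\]
The weights at $w\in O$ form a probability distribution, and fewer than $3D/4$ factors involve $w$. By H\"older's inequality, the mean of their product is at most the product of their $L^{3D/4}$ norms. We have $(\pi_1+\pi_2)e^{3\theta'D/4}=O(\theta^{1/4})$, and $\theta_1D/j_a\ge\theta_1D/r\to\infty$ as $K\to\infty$. So the mean of $f_{a,w}^{3D/4}$ is at most $0.51\exp(3\theta_1D/(4j_a))$. Since $-\frac43\ln0.51>\frac54\ln2$,
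\[
\ln\|f_{a,w}\|_{3D/4}\le\frac{\theta_1}{j_a}-\frac{5\theta_1}{4K}.
\]
After the sum over $O$, the second factor in Eq.~\eqref{eq:split} is therefore replaced by at most $\exp[\theta_1(i_a/K-j_a/(4K))]$.

It follows that every clause meeting $S$, whether or not it appears in Eq.~\eqref{eq:spin}, contributes at most $\theta_1(i_a/K-i_aj_a/(4K^2))$ to this exponent. A clause that meets $Y$ contributes $0$. Since $i_a/K=(i_a^2+i_aj_a)/K^2$, the bound for such a clause remains valid after subtracting $\theta_1(i_a/K)^2$. Summing over clauses and using Eq.~\eqref{eq:Psi}, the second factors give at most
\be\label{eq:outside}
\exp\Big(\frac{\theta_1D}K|S|-\frac{\Psi(S)}6-\chi(Y)\Big).
\ee

\emph{Step 4: the stars inside $S$.} Fix $Y$ and let $X=S\setminus Y$. We sum the first factors of Eq.~\eqref{eq:split} over the marks $\me,1,2$ on $X$. A variable with mark $2$ gains at most $e^{\theta'D}$.

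From the set of variables with mark $1$, repeatedly delete a variable that has fewer than $\delta\Delta$ neighbours in what is left. Call the final set $X_1$. Each deletion lowers the number of clauses containing two elements of the set by at most $\delta\Delta$, and at most $D|X_1|/2$ such clauses remain. The sum is therefore at most
\[
(b\pi_*)^{|X|}\sum_{X_1}\big(\pi_1e^{\theta'D/2}/\pi_*\big)^{|X_1|},
\]
where, by Eqs.~\eqref{eq:basic} and \eqref{eq:pi},
\be\label{eq:pistar}
\pi_*=\pi_\me+\pi_1e^{\theta'\delta\Delta}+\pi_2e^{\theta'D}=\frac12-\frac\theta4+\tO(\theta\delta).
\ee
Here $\pi_1e^{\theta'D/2}/\pi_*=O(\theta^{1/2})\le\delta/100$. By Lemma \ref{lem:forest} with $S'=\emptyset$, the sum over $X_1$ is at most $e^{\theta^2|S|}$.

\emph{Step 5: the set $Y$.} It remains to bound
\be\label{eq:holes}
\sum_{Y\subset S}\big(1+\tO(\theta^{1/2})\big)^{|Y|}\,\Phi(Y)\,e^{-\chi(Y)},
\ee
where the first factor is the weight of $\mo$ divided by $b\pi_*$. A variable deleted in passing from $Y$ to $Y^\circ$ has at least $(1-K\delta)D$ clauses that lie inside $S$ and meet no other element of the current set. Hence
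\[
\chi(Y)\ge\chi(Y^\circ)+\theta_1D(1-K\delta)\,|Y\setminus Y^\circ| .
\]
For given $Y^\circ$, the sum over $Y\setminus Y^\circ$ thus gives at most $(1+\theta+\tO(\theta\delta))^{|S|}$.

Write $\chi(Y^\circ)=\sum_{y\in Y^\circ}\chi_y$, with $\chi_y=\theta_1\sum_{a\ni y}(i_a/K)^2/|a\cap Y^\circ|$. Let $p=p_{Y^\circ\cup S^c}(y)\ge\delta$. We claim that $e^{-\chi_y/2}\le72p$. This is trivial for $p>1/4$. For $p\le1/4$, at least half of the clauses at $y$ contain at most $2Kp$ other variables of $Y^\circ\cup S^c$, so
\[
\chi_y\ge\frac{\theta_1D}{8(1+2Kp)}.
\]
If $p\ge1/K$, this gives $\chi_y/2\ge1/(72p)$. If $p<1/K$, it gives $e^{-\chi_y/2}\le e^{-\theta_1D/48}\le\delta\le p$. The claim follows.

Each $y\in Y^\circ$ therefore has weight at most $144\,e^{-\kappa/(16\beta)}p\le p/100$. By Lemma \ref{lem:forest} with $S'=S^c$, the sum \eqref{eq:holes} is at most $\exp[(\theta+\tO(\theta\delta))|S|+\Psi(S)/25]$.

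\emph{Step 6: collecting the factors.} The coefficient of $\Psi(S)$ in the exponent is $2\kappa+\lambda D+\frac1{25}-\frac16<0$. Since $\theta_1+\theta^2=-\ln(1-\theta)+O(\theta^3)$, the coefficient of $|S|$ is
\[
\frac{\theta_1D}K+\ln(b\pi_*)+\theta+\tO(\theta\delta)=-\Sigma_0(D)+2\gamma+\tO(\theta^{1.02}).
\]
By Eq.~\eqref{eq:gap} this is at most $-2\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strong}]
Group the sets $H$ according to their records. By Eq.~\eqref{eq:R},
\[
\kappa R+2\gamma|S|\ge2\gamma n+(\kappa-8\gamma)R\ge2\gamma n+\kappa(\ell-1)/2 .
\]
Lemmas \ref{lem:record} and \ref{lem:fixedS} then show that the sets with given $n$ and $\ell$ contribute at most $2e^{-\gamma n-\kappa\ell/4}$.

If $n\le\Delta_2/3$, then $\tau(w)\ge1/2$ for every $w$, so Eq.~\eqref{eq:tau} gives $\ell\ge n/4\ge K/4$. These terms add up to at most $\sum_{\ell\ge K/4}8\ell e^{-\kappa\ell/4}$, which is exponentially small in $K$. The terms with $n>\Delta_2/3$ add up to $O(\gamma^{-1}e^{-\gamma\Delta_2/3})$. This is smaller still, because $\gamma\Delta_2\ge\theta^{-0.9}$.
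\end{proof}

\section{The probability that a realization has a solution}
\label{sec:prob}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\xi=\exp(-\gamma2^{g/2}/2)$. Proposition \ref{prop:polymer} and Eq.~\eqref{eq:vanish} give
\[
\sum_{H\ni v}|w_j(H)|\,e^{\gamma|V(H)|/2}\le\xi .
\]
Take $g_K$ so large that $(1-\xi)^{-1}\le e^{\gamma/2}$. We use the usual induction for polymer models \cite{kp}. Let $Z_j(\Lambda)$ be the sum in Eq.~\eqref{eq:polymer} restricted to sets with $V(H_i)\subset\Lambda$. For $v\in\Lambda$,
\[
Z_j(\Lambda)=Z_j(\Lambda\setminus v)+\sum_{H\ni v,\ V(H)\subset\Lambda}w_j(H)\,Z_j(\Lambda\setminus V(H)).
\]
We claim that $|Z_j(\Lambda)/Z_j(\Lambda\setminus v)-1|\le\xi$. If this holds for all smaller sets, then $|Z_j(\Lambda\setminus V(H))|\le e^{\gamma|V(H)|/2}|Z_j(\Lambda\setminus v)|$, and the claim follows for $\Lambda$. Hence $(1-\xi)^N\le|\EJ W^j|\le(1+\xi)^N$.

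The Cauchy--Schwarz inequality does not require $W$ to be positive. It gives
\be
P_G\ge\mathbb P(W\ne0)\ge\frac{(\EJ W)^2}{\EJ W^2}\ge\frac{(1-\xi)^{2N}}{(1+\xi)^N}\ge e^{-4\xi N}.
\ee
Since $4\xi\le\sqrt\xi$, this proves (a) for any $c_K\le\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We follow \cite{kkks}. If there is a solution, take one with the largest number of $+1$'s. Every variable with $\sigma_v=-1$ is then \emph{blocked}, meaning that it provides the only true literal of some clause.

Fix $\sigma$ and condition on its being a solution. The clauses remain independent. Each blocks at most one variable, and it blocks a given one of its variables with probability $1-y$, where $y=1-1/(2^K-1)$. Conditioning on $v$ not being blocked can only help the other variables to be blocked. By induction, all variables of a given set are blocked with probability at most the product of $1-y^{d_v}$ over the set, where $d_v$ is the degree. Summing over $\sigma$,
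\[
P_G\le(1-\theta)^M\prod_v\big(2-y^{d_v}\big).
\]
The function $\Sigma_1(D)=\ln(2-y^D)+(D/K)\ln(1-\theta)$ is concave. Hence $N^{-1}\ln P_G\le\Sigma_1(\overline D)$, where $\overline D$ is the average degree. By Eq.~\eqref{eq:basic},
\[
\Sigma_1(D_*+\theta^{0.01})=-\theta^{1.01}/K+\tO(\theta^2)<0 .
\]
Since $\Sigma_1$ is concave and $\Sigma_1(0)=0$, it decreases beyond this point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
The two limits follow from Theorem \ref{thm:main}, since $2^{g/2}\ge(\ln N)^{1+\epsilon/2}$.

To count the exceptional $K$, let $\|\cdot\|$ denote the distance to the nearest integer. The irrationality measure of $\ln2$ is less than $4$ \cite{marcovecchio}. So there is a $c>0$ with $\|q\ln2\|\ge cq^{-3}$ for all integers $q\ge1$.

Put $x_K=2D_*+K=K(2^{K+1}-1)\ln2$. If $K$ is exceptional, then $\|x_K\|\le2^{1-K/100}$. Suppose that $K$ and $K'=K+j\le2K$ are both exceptional, with $j\ge1$. Then
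\[
Kx_{K'}-2^jK'x_K=KK'(2^j-1)\ln2
\]
is within $8K2^{j-K/100}$ of an integer. This forces $4j\ge K/100-O(\ln K)$. Large consecutive exceptional values therefore have ratio at least $1.002$.
\end{proof}

\section{Fixed point analysis}
\label{sec:fp}

We now check that $D_*$ is the threshold given by the tree. In \cite{ks1}, $Q_n$ is the probability that the root of a $d$-ary tree of depth $n$ is forced to a given value, conditional on the tree having a solution. Fixing the surface variables gives $Q_0=1/2$, and
\be
Q_{n+1}=f(Q_n),\qquad f(Q)=\frac{1-y(Q)^d}{2-y(Q)^d},\qquad y(Q)=\frac{1-Q^{K-1}}{1-Q^{K-1}/2}.
\ee
The map $f$ is increasing, so $Q_n$ decreases to a fixed point $Q$. With $D=d+1$, the threshold predicted in \cite{ks2} is the degree at which
\be\label{eq:Sigma}
\Sigma(D)=\ln\big(2-y(Q)^D\big)+D\ln\Big(1-\frac{Q^{K-1}}2\Big)-D\Big(1-\frac1K\Big)\ln\big(1-Q^K\big)
\ee
passes from positive to negative values.

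\begin{proposition}
For large $K$ and $|D-D_*|\le K$, we have $Q=\frac12-\frac\theta4+\tO(\theta^2)$ and $\Sigma(D)=\theta(D_*-D)/K+\tO(\theta^2)$.
\end{proposition}

\begin{proof}
On the interval $[\frac12-\theta,\frac12]$ we have $y=1-\theta+\tO(\theta^2)$. By Eq.~\eqref{eq:basic}, both $y^d$ and $y^D$ equal $\theta+\tO(\theta^2)$. Hence $f=\frac12-\frac\theta4+\tO(\theta^2)$ there, and $f$ maps the interval into itself. This gives $Q$.

Write $2Q=1-t$, so that $Q^{K-1}/2=\theta(1-t)^{K-1}$ and $Q^K=\theta(1-t)^K$. In the last two terms of Eq.~\eqref{eq:Sigma}, the contributions proportional to $D\theta t$ cancel. Those two terms add up to $(D/K)\ln(1-\theta)+\tO(\theta^2)$. So $\Sigma=\Sigma_0+\tO(\theta^2)$, and Eq.~\eqref{eq:basic} applies.
\end{proof}

For large non-exceptional $K$ it follows that $\Sigma(\lfloor D_*\rfloor)>0>\Sigma(\lfloor D_*\rfloor+1)$. The tree recursion thus gives exactly the last solvable degree in Corollary \ref{cor:regular}. The nonzero fixed point is already present at solvable degrees. Its first appearance, at the value $d_c$ of \cite{ks1}, is therefore only a lower bound on the solvability transition, as was suggested there.

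\section{Summary and Discussion}
\label{sec:summary}

For large $K$, the solvability transition of K-SAT with random signs is decided by the tree. It occurs at the same degree on all regular hypergraphs of girth at least $(2+\epsilon)\log_2\ln N$, apart from one undecided degree when $K$ is exceptional. The corresponding density $D_*/K$ agrees with the threshold of random K-SAT up to $o_K(1)$ \cite{cp}. To this precision, the randomness of the hypergraph plays no part in locating the transition.

The moments of the plain number of solutions have critical degrees that differ from one another and from the solvability transition \cite{ks1}. With the weights of Section \ref{sec:weights}, two moments suffice to find the transition, and below it $W\to1$ in mean square under the girth condition above. Complex weights are admissible because the argument needs only $W\neq0$.

Several questions remain open. We have not estimated $K_0$, and the proof says nothing about small $K$ such as $K=3$. We do not know whether there are infinitely many exceptional $K$. We have not determined the exact decay rate of $P_G$ above the threshold, for which Eq.~\eqref{eq:Sigma} is the natural candidate. Finally, part (a) of Theorem \ref{thm:main} bounds the maximum degree while part (b) uses the average degree. Locating the threshold for general degree distributions would presumably need weights that vary from one variable to another.

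\end{document}
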